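# The Exact Convergence Rate of Canonical Correlation Analysis by Iterative Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative least squares computes Canonical Correlation Analysis (CCA) by alternating between two data matrices and spending a fixed number of gradient steps on each. Lu and Foster bounded its error in terms of the numbers of outer and inner iterations. We determine how far that bound can be improved. For every inner budget, every pair of condition numbers and every correlation gap, we give the optimal linear rate in closed form. The lower bound holds for all randomized algorithms that follow this schedule of matrix products, and a simple algorithm attains the rate. We also prove that alternation is strictly faster than every method that multiplies by the two views simultaneously.

## 1 Introduction

CCA extracts the most correlated directions from the column spaces of two data matrices $X$ and $Y$. It can be computed by projecting back and forth between these spaces [8], and each projection is a least squares (LS) problem. The L-CCA algorithm of Lu and Foster [10] runs $t_1$ such rounds and gives each LS problem only $t_2$ gradient steps. Their Theorem 3 states the error bound
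$$
C_1\Big(\frac{d_{k+1}}{d_k}\Big)^{2t_1}+C_2\,\frac{d_k^2}{d_k^2-d_{k+1}^2}\,r^{2t_2},\qquad r=\frac{\kappa^2-1}{\kappa^2+1},\tag{1}
$$
for the top $k$ canonical variables. Here $d_i$ are the canonical correlations, and $\kappa$ is the ratio of extreme singular values after the leading ones have been removed.

Later work improved both terms. Warm starts remove the error floor [5, 12, 17], and momentum speeds up the outer loop [18]. LazyCCA [1] uses $\tilde O(k\kappa/\sqrt{\text{gap}})$ matrix-vector products. Lower bounds against randomized algorithms are known for problems with a single matrix, such as PCA [16] and linear systems [4]. These results do not identify the best error for given $t_1$ and $t_2$. The closest exact result we know concerns two-block LS with orthonormal blocks, where no inner loop is needed. There Peng and Yin [14] find the best step sizes for block gradient descent, extending Young's analysis of over-relaxation [19].

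Our main result is the optimal replacement for (1). Suppose $d_{k+1}\le\tau d_k$, the views have condition numbers $\kappa_x,\kappa_y$, and they receive $t_x,t_y$ steps per round. Put
$$
K_x=\coth^2\!\big(t_x\operatorname{artanh}(1/\kappa_x)\big),\qquad K_y=\coth^2\!\big(t_y\operatorname{artanh}(1/\kappa_y)\big).
$$
Then the best possible error decays at the rate $\rho^{t_1}$, where
$$
\boxed{\ \rho=\frac{1-\sqrt g}{1+\sqrt g},\qquad g\text{ the smaller root of }\ (1-gK_x)(1-gK_y)=\tau^2(1-g).\ }\tag{2}
$$
Theorem 1 is the lower bound and Theorem 3 attains it. Theorem 2 shows that the alternating design of [10] has a real advantage. For equal condition numbers, methods that treat CCA as one joint generalized eigenproblem, including the full-gradient methods of [1, 5], lose a factor of more than $\sqrt{1+\tau}$ in the convergence exponent.

The hard example consists of two rings of features, one per view. They are correlated only at occasional points, spaced so that a full inner loop is needed to pass from one to the next. Chain examples go back to [13], and versions with two kinds of steps give bounds up to constants in distributed optimization [2, 15]. The use of random rotations to control arbitrary queries follows [3], and we implement it by the lazy sampling of [11]. The algorithm is assembled from classical parts: Chebyshev acceleration [7], studied with inexact inner solves in [6], and a Jacobi–Davidson correction [9]. What is new is the example, and a matching analysis that gives the same rate for all parameter values.

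## 2 Background: CCA with Two Loops

### 2.1 Definition

Let $X\in\mathbb R^{n\times p_1}$ and $Y\in\mathbb R^{n\times p_2}$ have full column rank and column spaces $\mathcal X,\mathcal Y$. Set $p=p_1+p_2$. Write $H_Z$ for the orthogonal projection onto the column space of $Z$.

The canonical correlations $d_1\ge d_2\ge\cdots$ are the singular values of $H_XH_Y$. Its top $k$ left and right singular vectors, $X_*$ and $Y_*$, are the top canonical variables. As in [10], error is measured by $\operatorname{dist}(Z,Z')=\|H_Z-H_{Z'}\|_2$.

**Definition 1.** Fix $k\ge1$, $\kappa_x,\kappa_y>1$ and $\tau,d\in(0,1)$. The class $\mathcal C$ consists of the pairs $(X,Y)$ with singular values in $[1,\kappa_x]$ and $[1,\kappa_y]$ respectively, and with $d_k\ge d$ and $d_{k+1}\le\tau d_k$.

### 2.2 Alternating Algorithms

An algorithm knows the dimensions and the parameters of $\mathcal C$. It sees the data only through products of $X,Y,X^\top,Y^\top$ with vectors of its choice. Arithmetic is exact, and memory, computation and randomness are unlimited. A *batch* is a possibly empty list of vectors submitted together.

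**Definition 2.** An algorithm is *alternating with budget* $(t_1,t_x,t_y)$ if its transposed products are arranged in $t_1$ rounds. Each round has $t_y$ batches for $Y^\top$ followed by $t_x$ batches for $X^\top$. Products with $X$ and $Y$ may be taken at any time.

One gradient step on $k$ right-hand sides uses one batch. The main loop of L-CCA therefore has budget $(t_1,t_2,t_2)$. Its preliminary removal of singular vectors is covered in Remark 2.

### 2.3 The Rate

Write $\theta_x=\operatorname{artanh}(1/\kappa_x)$ and $\alpha_x=\cosh(2t_x\theta_x)$. Then
$$
\cosh2\theta_x=\frac{\kappa_x^2+1}{\kappa_x^2-1},\qquad K_x=\frac{\alpha_x+1}{\alpha_x-1}\in(1,\kappa_x^2].
$$
Every definition with subscript $x$ has a counterpart with subscript $y$.

**Lemma 1.** *The quadratic $f(h)=(1-hK_x)(1-hK_y)-\tau^2(1-h)$ has roots $0<g<g'<1$, and both $1/K_x$ and $1/K_y$ lie strictly between them. Moreover*
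$$
\frac{1-\tau^2}{K_x+K_y-\tau^2}\le g\le\frac{1-\tau^2}{\max(K_x,K_y)}.\tag{3}
$$

*Proof.* The function $f$ is positive at $0$ and $1$, and negative at $1/K_x$ and $1/K_y$. Dropping the quadratic term of $f(g)=0$ gives the lower bound. For the upper bound, $1-gK_x=\tau^2(1-g)/(1-gK_y)\ge\tau^2$, and the same holds with $x,y$ exchanged. ∎

We write $g(\sigma)$ and $\rho(\sigma)$ for the quantities in (2) with $\sigma\in(0,1)$ in place of $\tau$. They are smooth in $\sigma$ because the root is simple.

## 3 A Lower Bound for Iterative Least Squares

**Theorem 1.** *For all positive integers $t_1,t_x,t_y,q$ there is a distribution on $\mathcal C$, with $p\le n=O\big((q+k)\,t_1^2(t_x+t_y)^2\big)$, that has the following property. If an alternating algorithm has budget $(t_1,t_x,t_y)$ and makes at most $q$ matrix-vector products in total, then with probability at least $0.99$ its output $\hat X\in\mathbb R^{n\times k}$ satisfies*
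$$
\operatorname{dist}(\hat X,X_*)\ \ge\ c\,\rho^{t_1},\qquad c=\frac{\tau^6(1-\tau^2)\sqrt{1-d}}{34\,\kappa_x^3\kappa_y^2}.
$$

The proof shows that each round advances one unit along the rings, while the canonical weights at distance $j$ are at least of order $\rho^j$. It is given in Supplement A. The total $q$ affects only the dimension of the example, so wider batches cannot improve the worst-case rate.

### 3.1 Simultaneous Algorithms

Call an algorithm *simultaneous with $t$ batches* if it makes its transposed products in $t$ batches, each of which may query both $X^\top$ and $Y^\top$. A multiplication by either of
$$
\begin{pmatrix}0&X^\top Y\\Y^\top X&0\end{pmatrix},\qquad\begin{pmatrix}X^\top X&0\\0&Y^\top Y\end{pmatrix}
$$
takes one such batch. So the definition covers every method built from products with this joint pencil.

**Theorem 2.** *Let $\kappa_x=\kappa_y=\kappa$. For simultaneous algorithms with $t_1$ batches, the conclusion of Theorem 1 holds with $n=O((q+k)t_1^2)$ and with the bound $c'\rho_s^{t_1}$, where $c'>0$ depends only on $\kappa,\tau,d$ and*
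$$
\rho_s=\frac{1-\sqrt{g_s}}{1+\sqrt{g_s}},\qquad g_s=\frac{1-\tau}{(1+\tau)\kappa^2}.
$$

A round with $t_x=t_y=1$ uses the same products as a simultaneous batch, but takes them one after the other. For this budget (2) reads $1-g\kappa^2=\tau\sqrt{1-g}$, so $g>(1+\tau)g_s$. Since $\log(1/\rho)=2\operatorname{artanh}\sqrt g$ and $\operatorname{artanh}$ is convex on $[0,1)$,
$$
\log(1/\rho)>\sqrt{1+\tau}\,\log(1/\rho_s).\tag{4}
$$

### 3.2 General Order of Products

**Corollary 1.** *Suppose an algorithm makes at most $q$ products in any adaptive order, with at most $t$ batches for $X^\top$. On some pair in $\mathcal C$, with probability at least $0.99$, its error is at least*
$$
c\left(\frac{\kappa_x-\sqrt{1-\tau^2}}{\kappa_x+\sqrt{1-\tau^2}}\right)^{t+1}.
$$

*Proof.* The algorithm is alternating with budget $(t+1,1,q)$. Apply Theorem 1 and the upper bound in (3). ∎

This rate is sharp as well, since it is the limit of (2) for $t_x=1$ and $t_y\to\infty$.

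## 4 Algorithm

### 4.1 A Least Squares Solver That Never Overshoots

Let $T_m$ be the Chebyshev polynomial of degree $m$. We approximate $H_X$ by
$$
F_x=\pi_x(XX^\top),\qquad \pi_x(s)=\frac{1}{\alpha_x+1}\left[\alpha_x-T_{t_x}\!\Big(\frac{\kappa_x^2+1-2s}{\kappa_x^2-1}\Big)\right].
$$
Applying $F_x$ takes $t_x$ batches. Since $\pi_x(0)=0$ and $|T_{t_x}|\le1$ on $[-1,1]$,
$$
K_x^{-1}H_X\preceq F_x\preceq H_X.\tag{5}
$$

Let $N:\mathcal Y\to\mathcal X$ be linear with $\|N\|\le\sigma<1$. Consider the following system for $v=(x,y)\in\mathcal X\oplus\mathcal Y$:
$$
x=Ny+b_x,\qquad y=N^\top x+b_y.\tag{6}
$$
A *sweep* is one round of warm-started iterative least squares:
$$
y\leftarrow y+F_y(N^\top x+b_y-y),\qquad\text{then}\qquad x\leftarrow x+F_x(Ny+b_x-x).
$$
Define coefficients $c_i$ by
$$
\sum_{i=1}^{m+1}c_i\lambda^i=\lambda\;T_m\!\Big(\frac{2\lambda}{1-g(\sigma)}-1\Big)\Big/\,T_m\!\Big(\frac{1+g(\sigma)}{1-g(\sigma)}\Big).\tag{7}
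$$

**Lemma 2.** *Let $v_*$ solve (6), and let $v_i$ be the result of $i$ sweeps from $0$. Then*
$$
\Big\|\sum_i c_iv_i-v_*\Big\|\le2\sqrt{\frac{1+\sigma}{1-\sigma}}\;\rho(\sigma)^m\,\|v_*\|.
$$

The upper inequality in (5) makes the spectrum of a sweep real, which allows full acceleration however crude the inner solves are. The proof is in Supplement C.

### 4.2 An Optimal Algorithm for CCA

The corrections to approximate canonical variables satisfy systems of the form (6), up to second order. Algorithm 1 solves these systems.

> **Algorithm 1: Refine**
>
> **Input:** Orthonormal $n\times k$ matrices $\hat X,\hat Y$ with columns in $\mathcal X,\mathcal Y$, and a bound $\delta$ on their distances from $X_*,Y_*$.
>
> 1. Rotate the columns so that $\hat D=\hat X^\top\hat Y$ is diagonal and nonnegative. Put $\Pi_x=I-\hat X\hat X^\top$ and $\Pi_y=I-\hat Y\hat Y^\top$.
> 2. Set $\sigma=\frac{\tau d+2\delta}{d-2\delta}$, $m=\lceil\log\delta/\log\rho(\sigma)\rceil$ and $U_0=V_0=0$.
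> 3. For $i=1,\dots,m+1$:
> $$V_i=V_{i-1}+F_y\big(\Pi_y(\hat X+\Pi_xU_{i-1})\hat D^{-1}-V_{i-1}\big),$$
> $$U_i=U_{i-1}+F_x\big(\Pi_x(\hat Y+\Pi_yV_i)\hat D^{-1}-U_{i-1}\big).$$
>
> **Output:** Orthonormal bases of $\hat X+\sum_ic_iU_i$ and $\hat Y+\sum_ic_iV_i$, with $c_i$ from (7).

The full algorithm reaches a small constant error by orthogonal iteration from a Gaussian start. It then calls Refine repeatedly, and each call squares the error up to a constant. Supplement D specifies the start and the successive values of $\delta$.

### 4.3 Error Analysis

**Theorem 3.** *Let $(X,Y)\in\mathcal C$ and $0<\varepsilon<1/10$. The algorithm above is alternating, uses batches of $k$ vectors, and takes*
$$
t_1\le\frac{\log(1/\varepsilon)}{\log(1/\rho)}+C\big(\log^2p+\log\log(1/\varepsilon)\big)
$$
*rounds. With probability at least $0.99$, both $\operatorname{dist}(\hat X,X_*)$ and $\operatorname{dist}(\hat Y,Y_*)$ are at most $\varepsilon$. The constant $C$ depends only on $t_x,t_y$ and the parameters of $\mathcal C$.*

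**Remark 1.** When $q$ is polynomial in $t_1$, so is the dimension in Theorem 1. On data of that size, Theorems 1 and 3 determine the number of rounds up to an additive $O((\log\log(1/\varepsilon))^2)$.

**Remark 2.** L-CCA first removes the top $k_{\rm pc}$ left singular vectors $U$ of $X$, and likewise for $Y$. Suppose these are supplied for free and only the remaining singular values lie in $[1,\kappa_x]$ and $[1,\kappa_y]$. The optimal rate is still (2).

For the upper bound, put $X'=(I-UU^\top)X$ and use $F_x=UU^\top+\pi_x(X'X'^\top)$, which satisfies (5). Only the start-up cost changes, to $O(\log^2(p\|X\|\|Y\|))$. For the lower bound, append to each view $k_{\rm pc}$ fixed features of large norm, each supported on its own new row. The supplied vectors then carry no information.

**Remark 3.** L-CCA restarts each LS solve from zero, and its error floor is real. Take $k=1$, $k_{\rm pc}=0$, $X=\operatorname{diag}(\kappa,1)$ and a single column $Y\propto(1,\kappa)^\top$. Exact line search and the optimal constant step both use step size $2/(\kappa^2+1)$ here. For odd $t_2$ and every $t_1$, the output is proportional to $(1+r^{t_2},\,\kappa(1-r^{t_2}))^\top$. Its error is at least $\kappa r^{t_2}/(\kappa^2+1)$. In particular, if $C_2$ is independent of $t_2$, the factor $r^{2t_2}$ in (1) has to be weakened to $r^{t_2}$.

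## 5 Comparisons

Table 1 evaluates the formulas for $\kappa_x=\kappa_y=10$, $\tau=0.9$ and $t_x=t_y=t_2$. The entries are asymptotic costs per decimal digit of accuracy. They are not measurements.

**Table 1: Cost of one digit**

| Method | Rate | Rounds | Batches per view |
|---|---|---|---|
| Optimal alternating, $t_2=1$ | 0.939 | 36.3 | 36.3 |
| Optimal alternating, $t_2=5$ | 0.733 | 7.4 | 37.0 |
| Optimal alternating, $t_2=10$ | 0.560 | 4.0 | 39.7 |
| Optimal alternating, $t_2=20$ | 0.422 | 2.7 | 53.3 |
| Optimal alternating, $t_2\to\infty$ | 0.393 | 2.5 | $\infty$ |
| L-CCA, $t_2\to\infty$ | 0.810 | 10.9 | $\infty$ |
| Any simultaneous method | $\ge0.955$ | $\ge50.1$ | $\ge50.1$ |

Five inner steps save almost a factor of five in rounds and cost about two percent more products. Beyond $t_2\approx\kappa$, further inner steps save little.

The results of Section 3 can also be compared for large $\kappa_x=\kappa_y=\kappa$. To leading order, the convergence exponent per batch of $X^\top$ is:

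- at most $\frac2\kappa\sqrt{(1-\tau)/(1+\tau)}$ for simultaneous methods;
- exactly $\frac2\kappa\sqrt{1-\tau}$ for the best alternating method with $t_2=1$;
- at most $\frac2\kappa\sqrt{1-\tau^2}$ for any method, even when products with $Y^\top$ are free.

## 6 Conclusion and Future Work

Equation (2) is the optimal linear rate for CCA with fixed inner budgets. It is attained by iterative least squares with warm starts and acceleration of both loops.

We do not know whether budgets that vary, or are chosen at random, can do better at equal cost. For equal and large condition numbers, Section 5 limits the gain to a factor $\sqrt{1+\tau}$. We have not optimized the start-up cost. The lower bounds concern access through products and use dense examples, so they do not apply to methods that read entries or sample rows.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 One Ring

Let $L=2t_1+4$. Let $S$ be the cyclic shift $Se_j=e_{j+1}$ on $\mathbb R^L$, with indices modulo $L$, and put $W=(S+S^\top)/2$.

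The first view has $Lt_x$ features arranged in a ring. Its Gram matrix $A_x$ has diagonal entries $(\kappa_x^2+1)/2$, entries $-(\kappa_x^2-1)/4$ between neighbors, and zeros elsewhere. Its eigenvalues lie in $[1,\kappa_x^2]$.

Call feature $jt_x$ *port* $j$. Let $E_x$ be the $Lt_x\times L$ matrix whose $j$th column is $\beta_x$ times the indicator of port $j$, where $\beta_x=(\kappa_x\tanh t_x\theta_x)^{1/2}$. Define
$$
\ell_x(z)=\frac{1+z}2+K_x\frac{1-z}2=\frac{\alpha_x-z}{\alpha_x-1},\qquad J_x=\ell_x(W)\succeq I.
$$

**Lemma 3.** $E_x^\top A_x^{-1}E_x=J_x^{-1}$.

*Proof.* Drop the subscript. We have $(Au)_i=\frac{\kappa^2-1}4(2u_i\cosh2\theta-u_{i-1}-u_{i+1})$. Given $w\in\mathbb R^L$, set
$$
u_{jt+i}=\frac{w_j\sinh(2(t-i)\theta)+w_{j+1}\sinh(2i\theta)}{\sinh2t\theta},\qquad0\le i\le t.
$$
Then $Au$ vanishes off the ports. At port $j$ it equals
$$
\frac{\kappa^2-1}4\cdot\frac{\sinh2\theta}{\sinh2t\theta}\,(2\alpha w_j-w_{j-1}-w_{j+1})=\beta^2(Jw)_j,
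$$
because $\sinh2\theta=2\kappa/(\kappa^2-1)$ and $(\alpha-1)/\sinh2t\theta=\tanh t\theta$. Thus $Au=\beta EJw$ and $E^\top u=\beta w$. It follows that $E^\top A^{-1}EJw=w$. ∎

### A.2 Coupling the Rings

Build the second ring in the same way. Let $P$ be an $L\times L$ circulant matrix with
$$
\|J_x^{-1/2}PJ_y^{-1/2}\|\le1.\tag{8}
$$
For Theorem 1 we take $P=(I+S)/2$. Define
$$
\Gamma=(J_x-\tau^2PJ_y^{-1}P^\top)^{-1},\qquad w=\Gamma e_0,\qquad\eta=\Gamma_{00}^{-1/2}.
$$
These exist because (8) gives $\Gamma^{-1}\succeq(1-\tau^2)J_x$.

We add one extra feature $y_+$ to the second view. We want matrices $X_0$ and $Y_1=[Y_0,\ y_+]$ with
$$
X_0^\top X_0=A_x,\qquad Y_1^\top Y_1=\operatorname{diag}(A_y,1),\qquad X_0^\top Y_1=d\,E_x\big[\tau PE_y^\top,\ \eta e_0\big].\tag{9}
$$
Put $n_0=L(t_x+t_y)+1$.

**Lemma 4.** *There is an $n_0\times n_0$ matrix $[X_0,Y_1]$ satisfying (9), with smallest singular value at least $\sqrt{1-d}$. Furthermore:*

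1. *All canonical correlations of $(X_0,Y_0)$ are at most $\tau d$.*
2. *The top canonical correlation of $(X_0,Y_1)$ is $d$, and the others are at most $\tau d$.*
3. *The top canonical variable of $X_0$ in that pair is proportional to $X_0u$, where $E_x^\top u=w$ and $\|X_0u\|\le1/(1-\tau^2)$.*

*Proof.* By Lemma 3, $Q=A_x^{-1/2}E_xJ_x^{1/2}$ has orthonormal columns. Let $\tilde C$ be the whitened cross-covariance prescribed by (9). Lemma 3 for the second ring gives
$$
\tilde C\tilde C^\top=d^2Q(\Omega+bb^\top)Q^\top,\qquad\Omega=\tau^2J_x^{-1/2}PJ_y^{-1}P^\top J_x^{-1/2},\qquad b=\eta J_x^{-1/2}e_0.
$$
Without $y_+$ the term $bb^\top$ is absent. By (8), $\|\Omega\|\le\tau^2$. By interlacing, the second eigenvalue of $\Omega+bb^\top$ is also at most $\tau^2$. Next,
$$
I-\Omega-bb^\top=J_x^{-1/2}(\Gamma^{-1}-\eta^2e_0e_0^\top)J_x^{-1/2}.
$$
The middle factor is positive semidefinite by Cauchy–Schwarz, and it annihilates $w$. So $\|\tilde C\|=d$, with top left singular vector proportional to $QJ_x^{1/2}w$.

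The diagonal blocks in (9) are at least $I$. The joint Gram matrix is therefore at least $(1-d)I$, and we take $[X_0,Y_1]$ to be its square root.

The top weight vector is $u=A_x^{-1}E_xJ_xw$, and $E_x^\top u=w$ by Lemma 3. Finally,
$$
\|X_0u\|^2=w^\top J_xw\le\frac{w^\top\Gamma^{-1}w}{1-\tau^2}=\frac{\Gamma_{00}}{1-\tau^2}\le\frac1{(1-\tau^2)^2}.\qquad∎
$$

### A.3 The Canonical Weights Decay Slowly

**Lemma 5.** *For $P=(I+S)/2$, we have $w_{t_1+1}\ge\dfrac{\tau^6}{24\kappa_x^2\kappa_y^2}\,\rho^{t_1}$.*

*Proof.* Circulant matrices commute and $PP^\top=(I+W)/2$. Hence $\Gamma=\gamma(W)$, where
$$
\gamma(z)=\frac{\ell_y(z)}{\ell_x(z)\ell_y(z)-\tau^2(1+z)/2}.
$$
Under the substitution $z=(1+h)/(1-h)$, the function $\ell_x$ becomes $(1-hK_x)/(1-h)$ and the denominator becomes $f(h)/(1-h)^2$. The roots of the denominator are thus $z_1=\frac{1+g}{1-g}$ and $z_2=\frac{1+g'}{1-g'}$. The point $h=1/K_y$ corresponds to $z=\alpha_y$, so Lemma 1 gives $1<z_1<\alpha_y<z_2$. Both coefficients in the partial fraction expansion
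$$
\gamma(z)=\frac{\alpha_x-1}{z_2-z_1}\left(\frac{\alpha_y-z_1}{z_1-z}+\frac{z_2-\alpha_y}{z_2-z}\right)
$$
are therefore positive.

Since $\rho+\rho^{-1}=2z_1$, the Poisson kernel identity gives
$$
\frac1{z_1-\cos\phi}=\frac1{\sqrt{z_1^2-1}}\sum_{l\in\mathbb Z}\rho^{|l|}e^{il\phi}.\tag{10}
$$
The term with $z_2$ likewise has positive Fourier coefficients. The entry $w_j$ is the sum of the Fourier coefficients of $\gamma(\cos\phi)$ over $l\equiv j\pmod L$. Keeping a single term gives, for $j\ge0$,
$$
w_j\ge\frac{(\alpha_x-1)(\alpha_y-z_1)}{(z_2-z_1)\,z_1}\,\rho^j.
$$
We bound the factors as follows.

- By (3), $z_1\le2/\tau^2$. Hence also $\rho\ge1/(2z_1)\ge\tau^2/4$.
- By (3), $\alpha_y-z_1=(\alpha_y-1)\frac{1-gK_y}{1-g}\ge\tau^2(\alpha_y-1)$.
- The sum of the roots is $z_1+z_2=\alpha_x+\alpha_y+\frac{\tau^2}2(\alpha_x-1)(\alpha_y-1)\le3\alpha_x\alpha_y$.
- We have $(\alpha_x-1)/\alpha_x\ge1/K_x\ge\kappa_x^{-2}$, and similarly for $y$.

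Taking $j=t_1+1$ proves the lemma. ∎

### A.4 A Round Advances One Unit

Place the features on a circle of length $L$. Feature $i$ of $X_0$ goes to position $i/t_x$, and feature $i$ of $Y_0$ goes to $\frac12+i/t_y$. The ports of $X_0$ then lie at integers and those of $Y_0$ at half-integers. The matrix $X_0^\top Y_0$ links only ports at distance $\frac12$, and $y_+$ is linked only to port $0$ of $X_0$.

Let $\mathcal U(a)$ be the space of weight vectors for $X_0$ supported at distance strictly less than $a$ from $0$. Define $\mathcal V(b)$ in the same way for $Y_1$, with no restriction on the coordinate of $y_+$. Put
$$
\mathcal Z(a,b)=X_0\,\mathcal U(a)+Y_1\mathcal V(b).
$$

**Lemma 6.** *For every integer $s\ge1$,*
$$
Y_1^\top\mathcal Z(s,b)\subseteq\mathcal V(b+1/t_y)\quad\text{if }b\ge s-\tfrac12,
$$
$$
X_0^\top\mathcal Z(a,s+\tfrac12)\subseteq\mathcal U(a+1/t_x)\quad\text{if }a\ge s.
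$$

*Proof.* The matrices $A_x$ and $A_y$ enlarge supports by $1/t_x$ and $1/t_y$. It remains to check the cross terms.

The ports allowed in $\mathcal U(s)$ have distance at most $s-1$ from $0$. Their neighbors in the other ring have distance at most $s-\frac12<b+1/t_y$.

The ports allowed in $\mathcal V(s+\frac12)$ have distance at most $s-\frac12$. Their neighbors, and port $0$, have distance at most $s<a+1/t_x$. ∎

### A.5 Arbitrary Randomized Queries

**The distribution.** Let $M=400n_0(q+k)$. Let $\bar X$ be block diagonal with $M$ copies of $X_0$. Let $\bar Y$ be block diagonal with $k$ copies of $Y_1$ followed by $M-k$ copies of $Y_0$. The input is
$$
X=O\bar XO_x^\top,\qquad Y=O\bar YO_y^\top,
$$
where $O,O_x,O_y$ are independent Haar orthogonal matrices. By Lemma 4, $d_1=\dots=d_k=d$ and $d_{k+1}\le\tau d$. So $(X,Y)\in\mathcal C$, and $n=n_0M$ has the stated size.

Write unrotated vectors as matrices with one column per copy. In a weight matrix for $\bar Y$, the last row belongs to $y_+$ and is zero beyond column $k$. Then $\bar X,\bar X^\top,\bar Y$ act as left multiplication by $X_0,X_0^\top,Y_1$. The map $\bar Y^\top$ agrees with left multiplication by $Y_1^\top$ except in the last row.

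**Lazy sampling.** We reveal each rotation only as needed. Suppose $O$ has been revealed on a subspace $\mathcal S$. Given the history, it is a uniformly random isometry from $\mathcal S^\perp$ to $(O\mathcal S)^\perp$. There are two operations.

- To evaluate $Ov$, sample it from its conditional law and add $v$ to $\mathcal S$.
- To evaluate $O^\top z$, let $z'$ be the component of $z$ orthogonal to $O\mathcal S$. If $z'\ne0$, then $O^\top z'$ is uniform on the sphere of radius $\|z'\|$ in $\mathcal S^\perp$. Generate it by projecting a fresh standard Gaussian vector $G$ onto $\mathcal S^\perp$ and rescaling. This replaces $\mathcal S$ by $\mathcal S+\operatorname{span}(G)$. In either case $O^\top z$ now lies in $\mathcal S$.

By invariance of Haar measure, both operations preserve the description of the conditional law. Treat $O_x,O_y$ in the same way, with subspaces $\mathcal S_x,\mathcal S_y$.

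Each product consists of an inverse rotation, a multiplication by an unrotated matrix, and a forward rotation. After the run we also evaluate $O^\top$ on the $k$ output columns. This simulation has exactly the law of the true interaction.

**A direction missed by all the Gaussians.** Draw in advance $q+k$ Gaussian vectors for each of the three spaces, written as matrices with $M$ columns. Let $\mathcal G\subseteq\mathbb R^M$ be the span of all their rows, leaving out the last rows of the weight matrices for $\bar Y$. This subspace has a rotation invariant law and dimension at most $2n_0(q+k)$. Hence $\mathbb E\|H_{\mathcal G}e_1\|^2\le1/200$.

Let $\xi$ be the normalized projection of $e_1$ onto $\mathcal G^\perp$. By Markov's inequality,
$$
\xi_1\ge1/\sqrt2\quad\text{with probability at least }0.99.\tag{11}
$$

**The invariant.** Say that the simulation is in state $(a,b)$ if
$$
\mathcal S_x\,\xi\subseteq\mathcal U(a),\qquad\mathcal S_y\,\xi\subseteq\mathcal V(b),\qquad\mathcal S\,\xi\subseteq\mathcal Z(a,b),
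$$
where each matrix in a subspace is multiplied on the right by $\xi$. The simulation starts in state $(1,\frac12)$.

Adding a Gaussian preserves the state. Indeed $G\xi=0$, except possibly in the unrestricted coordinate of $y_+$.

A product with $X$ adds $X_0U$ to $\mathcal S$ for some $U\in\mathcal S_x$. This preserves the state because $(X_0U)\xi=X_0(U\xi)$. The same holds for a product with $Y$.

During a batch for $Y^\top$, the space $\mathcal S$ gains only Gaussians. The space $\mathcal S_y$ gains matrices $\bar Y^\top Z$ with $Z\in\mathcal S$, and $(\bar Y^\top Z)\xi$ agrees with $Y_1^\top(Z\xi)$ outside the unrestricted coordinate. A batch for $X^\top$ similarly adds matrices $X_0^\top Z$ to $\mathcal S_x$.

Lemma 6 now applies to every batch. In round $s$, the $t_y$ batches for $Y^\top$ move the state from $(s,s-\frac12)$ to $(s,s+\frac12)$. The $t_x$ batches for $X^\top$ then move it to $(s+1,s+\frac12)$. Consequently each column of $O^\top\hat X$, written as a matrix $Z$, satisfies
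$$
Z\xi\in\mathcal Z(t_1+1,\ t_1+\tfrac12).\tag{12}
$$

**The error.** Let $j=t_1+1$. By Lemma 4 there is a vector $\zeta\in\mathbb R^{n_0}$ with
$$
X_0^\top\zeta=E_xe_j,\qquad Y_1^\top\zeta=0,\qquad\|\zeta\|\le\beta_x/\sqrt{1-d}.
$$
Vectors in $\mathcal U(t_1+1)$ vanish at port $j$. So by (12), $\zeta\xi^\top$ is orthogonal to every unrotated output column.

The unit vector $X_0ue_1^\top/\|X_0u\|$ lies in the unrotated top canonical subspace. Its inner product with $\zeta\xi^\top$ is $w_j\xi_1/\|X_0u\|$. Applying $H_{X_*}-H_{\hat X}$ to the rotation of $\zeta\xi^\top$ gives, on the event (11),
$$
\operatorname{dist}(\hat X,X_*)\ge\frac{w_j\,\xi_1}{\|\zeta\|\,\|X_0u\|}\ge\frac{(1-\tau^2)\sqrt{1-d}}{\sqrt2\,\beta_x}\;w_j.\tag{13}
$$
Lemma 5, together with $\beta_x\le\kappa_x$ and $24\sqrt2<34$, completes the proof. ∎

## B Proof of Theorem 2

Use the same construction with $t_x=t_y=1$, so that $\ell_x=\ell_y=\ell$ and $E_x=E_y=I$. Change the coupling to $P=\nu(W)$, where
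$$
\nu(z)=\frac{1+z}2-\kappa^2\,\frac{1-z}2.
$$
Since $|\nu|\le\ell$ on $[-1,1]$, condition (8) and Lemma 4 hold.

Place feature $i$ of each ring at position $i$. The matrices $A_x,A_y,P$ link only features at distance at most one. A simultaneous batch therefore moves the state from $(s,s)$ to $(s+1,s+1)$. Starting from $(1,1)$, the argument of A.5 proves (13) for both $j=t_1+1$ and $j=t_1+2$. Choose the even one.

Now $\Gamma=\gamma(W)$ with
$$
\gamma=\frac12\left(\frac1{\ell-\tau\nu}+\frac1{\ell+\tau\nu}\right).
$$
The function $\ell-\tau\nu$ is a positive multiple of $\frac{1+g_s}{1-g_s}-z$. By (10), the Fourier coefficients of the first term are a positive constant times $\rho_s^{|l|}$.

The function $\ell+\tau\nu$ is affine and positive on $[-1,1]$. Its reciprocal is either constant or a positive multiple of $1/(z_0\mp z)$ with $z_0>1$. By (10), its even Fourier coefficients are nonnegative.

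Since $j$ and $L$ are even, only even coefficients contribute to $w_j$. Hence $w_j\ge c''\rho_s^{t_1+2}$ for some $c''>0$ depending only on $\kappa$ and $\tau$. Substituting in (13) proves the theorem. ∎

## C Proof of Lemma 2

Equip $\mathcal X\oplus\mathcal Y$ with the energy norm
$$
\|(x,y)\|_N^2=\|x\|^2+\|y\|^2-2x^\top Ny.
$$
This lies between $1-\sigma$ and $1+\sigma$ times the squared Euclidean norm. A sweep multiplies the error by $R=R_xR_y$, where
$$
R_x(x,y)=\big(x-F_x(x-Ny),\ y\big),\qquad R_y(x,y)=\big(x,\ y-F_y(y-N^\top x)\big).
$$

**The spectrum is real.** For $v=(x,y)$ and $v'=(x',y')$,
$$
\langle v',(I-R_x)v\rangle_N=(x'-Ny')^\top F_x(x-Ny).
$$
Also $\|x-Ny\|^2\le\|v\|_N^2$. By (5), $R_x$ is therefore self-adjoint in the energy inner product, with spectrum in $[0,1]$. The same holds for $R_y$. So $R$ has the same eigenvalues as the self-adjoint operator $\tilde R=R_y^{1/2}R_xR_y^{1/2}$, and they lie in $[0,1]$.

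**The spectrum lies in $[0,1-g(\sigma)]$.** Suppose $R(x,y)=(1-h)(x,y)$ with $(x,y)\ne0$ and $0\le h<g(\sigma)$. With inverses taken on $\mathcal Y$ and $\mathcal X$, the eigenvalue equation reads
$$
(I-hF_y^{-1})y=N^\top x,\qquad(I-hF_x^{-1})x=(1-h)Ny.
$$
By (5),
$$
(1-hK_y)\|y\|\le\sigma\|x\|,\qquad(1-hK_x)\|x\|\le(1-h)\sigma\|y\|.
$$
Both factors on the left are positive by Lemma 1, so $x$ and $y$ are both nonzero. Multiplying gives $(1-hK_x)(1-hK_y)\le\sigma^2(1-h)$. This is impossible below the smaller root $g(\sigma)$.

**Acceleration.** Write the polynomial in (7) as $\lambda\psi(\lambda)$. Then $\psi(1)=1$, and $|\psi|\le2\rho(\sigma)^m$ on $[0,1-g(\sigma)]$. The error of $\sum_ic_iv_i$ is $-R\psi(R)v_*$, and
$$
R\psi(R)=R_xR_y^{1/2}\,\psi(\tilde R)\,R_y^{1/2}.
$$
This operator has energy norm at most $2\rho(\sigma)^m$. Converting to the Euclidean norm proves the lemma. ∎

## D Proof of Theorem 3

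All constants in this section depend only on $t_x,t_y$ and the parameters of $\mathcal C$.

### D.1 One Call to Refine

**Lemma 7.** *There are constants $\bar\delta>0$ and $C_0\ge1$ such that, for $\delta\le\bar\delta$, both outputs of Refine have error at most $C_0\delta^2$. The call takes at most $\log(1/\delta)/\log(1/\rho)+O(1)$ rounds.*

*Proof.* Take $\bar\delta\le d/4$ small enough that $\sigma\le(1+\tau)/2$. Put $H=H_XH_Y$ and $H_0=\Pi_xH\Pi_y$. The projections $H_{\hat X},H_{\hat Y}$ are within $\delta$ of $H_{X_*},H_{Y_*}$. By the triangle inequality and Weyl's inequality,
$$
\|H_0\|\le d_{k+1}+2\delta,\qquad\hat d_i\ge d_k-2\delta,
$$
where $\hat d_i$ are the diagonal entries of $\hat D$. Hence $\|H_0\|/\hat d_i\le\sigma$.

Let $\hat x_i,\hat y_i$ be the columns of $\hat X,\hat Y$. For each $i$ consider the system
$$
\hat d_i\,x=H_0y+\Pi_xH\hat y_i,\qquad\hat d_i\,y=H_0^\top x+\Pi_yH^\top\hat x_i.\tag{14}
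$$
It has the form (6) with $N=H_0/\hat d_i$. Now $\Pi_x$ commutes with $H_X$ and $F_xH_X=F_x$, and likewise for $y$. So column $i$ of step 3 performs exactly the sweeps for (14).

Write the true subspaces as the spans of $\hat X+\Delta_x$ and $\hat Y+\Delta_y$, with $\hat X^\top\Delta_x=0$ and $\hat Y^\top\Delta_y=0$. The norms of $\Delta_x,\Delta_y$ are tangents of largest principal angles, so they are at most $2\delta$. Since $H$ maps the span of $Y_*$ to that of $X_*$,
$$
H(\hat Y+\Delta_y)=(\hat X+\Delta_x)B
$$
for some $k\times k$ matrix $B$. Multiplying by $\hat X^\top$ gives $B=\hat D+\hat X^\top\Delta_y$. Multiplying by $\Pi_x$ then gives
$$
\|H_0\Delta_y+\Pi_xH\hat Y-\Delta_x\hat D\|=\|\Delta_x\hat X^\top\Delta_y\|\le4\delta^2.
$$
The symmetric estimate holds for $H^\top$.

Thus the $i$th columns of $\Delta_x,\Delta_y$ solve (14) with residual $O(\delta^2)$. The inverse of that system has norm at most $1/(\hat d_i(1-\sigma))=O(1)$. Its exact solution is therefore within $O(\delta^2)$ of those columns and has norm $O(\delta)$. Since $\rho(\sigma)^m\le\delta$, Lemma 2 computes this solution to within $O(\delta^2)$.

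The matrices orthonormalized in the last step are thus within $O(\delta^2)$ of $\hat X+\Delta_x$ and $\hat Y+\Delta_y$. These have all singular values at least one. After decreasing $\bar\delta$ if necessary, the outputs have rank $k$ and error $O(\delta^2)$.

Finally, $\sigma=\tau+O(\delta)$ and $\rho(\cdot)$ is smooth. Since $\delta\log(1/\delta)$ is bounded, $m+1\le\log(1/\delta)/\log(1/\rho)+O(1)$. ∎

### D.2 The Start

**Lemma 8.** *For any constant $\delta>0$, $O(\log^2p)$ rounds produce valid inputs for Refine with error at most $\delta$, with probability at least $0.99$.*

*Proof.* Let $K=\max(K_x,K_y)$. The contraction $\tilde H_x=I-(I-F_x)^a$ can be applied in $a$ rounds. By (5), it has range in $\mathcal X$ and is within $(1-1/K)^a$ of $H_X$.

Draw a standard Gaussian $p_1\times k$ matrix $G$ and compute $Z=(\tilde H_x\tilde H_y)^bXG$. Choose $a=O(b)$ so that $2b(1-1/K)^a\le(\tau d)^{2b}$. Then $Z$ is within $(\tau d_k)^{2b}\|XG\|$ of $H^bXG$. On $\mathcal X$, the operator $H$ has the canonical variables as eigenvectors, with eigenvalues $d_i^2$. Therefore
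$$
\|(I-H_{X_*})Z\|\le2(\tau d_k)^{2b}\|XG\|,
$$
$$
\sigma_{\min}(Z)\ge d_k^{2b}\big(\sigma_{\min}(X_*^\top XG)-\tau^{2b}\|XG\|\big).
$$

All $k$ singular values of $X_*^\top X$ are at least one. So $\sigma_{\min}(X_*^\top XG)$ is at least the smallest singular value of a $k\times k$ standard Gaussian matrix. With probability at least $0.995$, this exceeds a positive constant and $\|XG\|=O(\sqrt p)$.

Since $\operatorname{dist}(Z,X_*)\le\|(I-H_{X_*})Z\|/\sigma_{\min}(Z)$, some $b=O(\log p)$ gives error at most $\delta$. The cost is $O(ab)=O(\log^2p)$ rounds. Orthonormalize $Z$ and repeat with the views exchanged. ∎

### D.3 The Schedule

Fix a constant $\bar\omega\ge1$ with $e^{-\bar\omega}/C_0\le\bar\delta$. Use Lemma 8 to reach error $e^{-2\bar\omega}/C_0$. Put $\omega=\log(1/(C_0\varepsilon))$. If $\omega\le2\bar\omega$, we are done.

Otherwise choose the integer $s$ with $2^{-s}\omega\in[\bar\omega,2\bar\omega)$, and set
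$$
\delta_i=C_0^{-1}\exp(-2^{i-s}\omega),\qquad0\le i\le s.
$$
The initial error is at most $\delta_0\le\bar\delta$. Moreover $\delta_{i+1}=C_0\delta_i^2$ and $\delta_s=\varepsilon$. Call Refine with $\delta_0,\dots,\delta_{s-1}$ in turn. By Lemma 7 the final errors are at most $\varepsilon$, and the calls take at most
$$
\sum_{i<s}\left(\frac{2^{i-s}\omega}{\log(1/\rho)}+O(1)\right)\le\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(\log\log(1/\varepsilon))
$$
rounds. Adding the cost of the start proves the theorem. ∎
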